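\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\st}{\tilde{\sigma}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Short Proof of Consistency for\\ Bayesian Optimization with Expensive Integrands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Toscano-Palmerin and Frazier that Bayesian Quadrature Optimization is consistent. One argument covers finite and continuum domains, with or without noise. Earlier proofs construct the posterior after infinitely many samples and study the value of information there. We instead bound the posterior variance of a difference of objective values at a finite time, and take expectations. The proof uses Gaussian conditioning and monotone convergence, and needs no martingale convergence theorem. It also applies to integrals over unbounded domains and yields a logarithmic rate of convergence.
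\end{abstract}

\section{Introduction}

We study a sampling policy for the global optimization problems
\begin{equation}\label{eq:sum}
\max_{x\in A}G(x),\qquad G(x)=\sum_{w\in W}F(x,w)\,p(w),
\end{equation}
and
\begin{equation}\label{eq:int}
\max_{x\in A}G(x),\qquad G(x)=\int_W F(x,w)\,p(w)\,dw.
\end{equation}
Here $A\subset\mathbb{R}^d$ is compact and the weights $p$ are known. The integrand $F$ has a Gaussian process prior and is evaluated at one pair $(x,w)$ at a time, possibly with noise.

The Bayesian Quadrature Optimization (BQO) algorithm of \citet{TF} evaluates the pair that most increases, in expectation, the maximum of the posterior mean $a_n$ of $G$. Their main theoretical result is that, for problem \eqref{eq:sum} with known hyperparameters,
\begin{equation}\label{eq:goal}
\lim_{N\to\infty}E\Big[\max_{x\in A}a_N(x)\Big]=E\Big[\max_{x\in A}G(x)\Big].
\end{equation}
Their Theorem~1 states this for a box $A$, a centered prior with an isotropic $C^1$ kernel, and a continuous noise variance bounded away from zero and infinity. Their Theorem~2 states it for a finite set $A$ and an arbitrary Gaussian prior. (We use the numbering of the 2018 preprint.)

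\paragraph{Existing Proof Approaches:}
The original proof uses a dynamic programming formulation and more than a dozen lemmas. In the continuum case it obtains uniform convergence of the posterior kernels from reproducing kernel Hilbert space estimates. It then applies metric entropy bounds near accumulation points of the design.

The simplest previous route that we know of is the supermartingale method of \citet{BBG}, as adapted by \citet{BRB,BCB}. It has four parts:
\begin{enumerate}
\item[(i)] the value of information tends to zero;
\item[(ii)] the posterior means and kernels converge uniformly, almost surely, by martingale convergence in Banach spaces;
\item[(iii)] the conclusion of (i) passes to the limiting posterior;
\item[(iv)] a posterior with zero value of information determines the objective up to an additive constant.
\end{enumerate}
Parts (ii) and (iii) are where the infinite-dimensional analysis enters.

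\paragraph{Contributions:}
We remove parts (ii) and (iii). To do so we replace (iv) by an inequality, Lemma~\ref{lem:key}, whose proof evaluates a single rule for choosing among three points. The inequality is linear in the value of information and in the maximum of the posterior mean. The expectations of these two quantities are the increments and the terms of the increasing sequence in \eqref{eq:goal}. We therefore need only the convergence of this sequence of real numbers, and never construct a limiting posterior.

The result, Theorem~\ref{thm:main}, contains both theorems of \citet{TF}. It does not require isotropy or differentiability of the kernel, or continuity or positivity of the noise variance. It also allows the value of information to be maximized approximately. The entire proof, including the Gaussian updating formulas, is in \S\ref{sec:model}--\S\ref{sec:main}.

\paragraph{Detailed Discussion of Related Work:}
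BQO is a knowledge-gradient policy \citep{FPD08}. \citet{FPD09} prove consistency of the knowledge gradient for correlated beliefs on a finite set, and idea (iv) comes from that work. \citet{TF} adapt it to \eqref{eq:sum} by summing covariances over $w$, and treat a box by exhausting it with finite subsets. We reuse both devices.

\citet[\S4.3]{BBG} prove consistency of the knowledge gradient for a continuous Gaussian process on a compact metric space, when the objective itself is observed. Step~1 of our proof is their supermartingale argument for (i), taken in expectation.

\citet[Theorem~3.2]{BCB} is the closest later result. It concerns two-stage problems on compact domains with constant noise variance, and gives convergence almost surely and in mean. When the second stage is trivial, their policy is BQO. Thus consistency for compact $W$, and without isotropy, is already known in that noise model.

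Comparing an alternative with the current best, and estimating the gain by Mills' ratio, is familiar for independent alternatives \citep[see, e.g.,][]{FPD08,LG}. What we have not found in earlier work is the linear form of Lemma~\ref{lem:key} and its use to avoid the limiting posterior.

\citet{Takeno} bounds the regret of a different one-step policy using a telescoping sum, monotonicity of the posterior variance and discretization. Our proof of a rate follows the same pattern. That paper lists finite-sample analysis of the knowledge gradient under a Gaussian process prior as an open problem.

\medskip
We set up the model in \S\ref{sec:model}, prove the inequality in \S\ref{sec:voi}, and deduce consistency in \S\ref{sec:main}. Three extensions, which the main proof does not use, are stated in \S\ref{sec:ext}, and \S\ref{sec:conc} contains closing remarks.

\section{Statistical Model}\label{sec:model}

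This section fixes notation and recalls the standard Gaussian update. Let $A\subset\mathbb{R}^d$ be nonempty and compact, let $W$ be finite, and define $G$ by \eqref{eq:sum} with real weights $p(w)$. The letters $u,v,v'$ denote points of $A\times W$. We assume that $F$ is a Gaussian process whose sample paths, mean $\mu_0$ and kernel $\Sigma_0$ are continuous. This is no restriction when $A$ is finite.

The observations are
\[
y_n=F(u_n)+\sqrt{\lambda(u_n)}\,\epsilon_n,\qquad n\ge1,
\]
where $\lambda:A\times W\to[0,\infty)$ is known and measurable, and the $\epsilon_n$ are independent standard normal variables, independent of $F$. The history $H_n$ is the $\sigma$-algebra generated by $y_1,\dots,y_n$ and by an independent random seed, which may be used for an initial design or for breaking ties. A policy chooses $u_{n+1}$ to be $H_n$-measurable. We write $E_n$, $\Cov_n$ and $\Var_n$ for conditioning on $H_n$.

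Under any policy, $F$ given $H_n$ is a Gaussian process with a continuous mean $\mu_n$ and kernel $\Sigma_n$. To see this, assume it for $n$, and put
\[
s_n(u)=\sqrt{\Sigma_n(u,u)+\lambda(u)},\qquad
k_n(v,u)=\frac{\Sigma_n(v,u)}{s_n(u)},\qquad
Z_{n+1}=\frac{y_{n+1}-\mu_n(u_{n+1})}{s_n(u_{n+1})}.
\]
If $s_n(u)=0$, then $\Sigma_n(\cdot,u)=0$ and we set $k_n(\cdot,u)=0$. If $s_n(u_{n+1})=0$, we set $Z_{n+1}=\epsilon_{n+1}$. Given $H_n$, the pair $(F,Z_{n+1})$ is jointly Gaussian, and $Z_{n+1}$ is standard normal and has covariance $k_n(v,u_{n+1})$ with $F(v)$. Hence $F-k_n(\cdot,u_{n+1})Z_{n+1}$ is conditionally independent of $Z_{n+1}$, and so of $y_{n+1}$. The subtracted term is $H_{n+1}$-measurable. This proves the claim for $n+1$, with
\begin{equation}\label{eq:update}
\begin{aligned}
\mu_{n+1}(v)&=\mu_n(v)+k_n(v,u_{n+1})Z_{n+1},\\
\Sigma_{n+1}(v,v')&=\Sigma_n(v,v')-k_n(v,u_{n+1})\,k_n(v',u_{n+1}).
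\end{aligned}
\end{equation}

Now sum over $w$. The functions
\[
a_n(x)=\sum_w\mu_n(x,w)\,p(w)=E_n[G(x)],\qquad
\st_n(x,u)=\sum_w k_n((x,w),u)\,p(w)
\]
are continuous in $x$, and
\begin{gather}
a_{n+1}(x)=a_n(x)+\st_n(x,u_{n+1})Z_{n+1},\label{eq:mean}\\
\Cov_n(G(x),F(u))=s_n(u)\,\st_n(x,u),\qquad s_n(u)\le s_0(u).\label{eq:cov}
\end{gather}

\section{The BQO Algorithm and its Value of Information}\label{sec:voi}

Let $a_n^*=\max_{x\in A}a_n(x)$. Let $Z$ be a standard normal variable independent of $H_n$, and let $\varphi$ be its density. By \eqref{eq:mean}, the expected increase in $a_n^*$ from a sample at $u$ is
\[
V_n(u)=E_n\Big[\max_{x\in A}\big(a_n(x)+\st_n(x,u)Z\big)\Big]-a_n^*.
\]
This is the \emph{value of information}. It is nonnegative, as one sees by taking $x$ to be a maximizer of $a_n$. Under any policy,
\begin{equation}\label{eq:gain}
E_n[a_{n+1}^*]=a_n^*+V_n(u_{n+1}).
\end{equation}

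After an initial design of $n_0\ge0$ points, BQO takes $u_{n+1}$ to be a maximizer of $V_n$. We need only the weaker property
\begin{equation}\label{eq:bqo}
V_n(u)\le V_n(u_{n+1})+\eta_n\qquad\text{for all }u\in A\times W\text{ and }n\ge n_0,
\end{equation}
where the constants $\eta_n\ge0$ tend to zero.

The next lemma says that a sample of little value has little effect on the comparison between any two points.

\begin{lemma}\label{lem:key}
For all $n\ge0$, $u\in A\times W$, $x,x'\in A$ and $t>0$,
\[
|\st_n(x,u)-\st_n(x',u)|\le\frac{V_n(u)}{\varphi(t)}+\frac{2a_n^*-a_n(x)-a_n(x')}{t}.
\]
\end{lemma}

\begin{proof}
Fix the history. Bound the maximum in $V_n(u)$ from below by choosing $x$ if $Z>t$, choosing $x'$ if $Z<-t$, and choosing a fixed maximizer of $a_n$ otherwise. The integrals of $Z$ over these three events are $\varphi(t)$, $-\varphi(t)$ and $0$. Therefore
\[
V_n(u)\ge\varphi(t)\big(\st_n(x,u)-\st_n(x',u)\big)-P(Z>t)\big(2a_n^*-a_n(x)-a_n(x')\big).
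\]
The last factor is nonnegative, and $tP(Z>t)\le E[Z1_{\{Z>t\}}]=\varphi(t)$. Divide by $\varphi(t)$, and repeat with $x$ and $x'$ exchanged.
\end{proof}

\section{Asymptotic Analysis for BQO}\label{sec:main}

\begin{theorem}\label{thm:main}
In the model of \S\ref{sec:model}, every policy with property \eqref{eq:bqo}, and in particular BQO, satisfies
\[
\lim_{N\to\infty}E\Big[\max_{x\in A}a_N(x)\Big]=E\Big[\max_{x\in A}G(x)\Big].
\]
\end{theorem}

\begin{proof}
Write $m_n=E[a_n^*]$ and $M=E[\max_AG]$. Each maximum is bounded below by an integrable variable, so these expectations exist in $(-\infty,\infty]$.

\emph{Step 1: the expected gains tend to zero.}
We have $a_n(x)\le E_n[\max_AG]$ almost surely for each $x$. Taking the supremum over a countable dense subset of $A$, and then expectations, gives $m_n\le M$. By \eqref{eq:gain}, $m_n$ increases to a limit $m\le M$. We must show that $M\le m$, and so may assume that $m<\infty$. Then
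\[
E[V_n(u_{n+1})]=m_{n+1}-m_n\longrightarrow0.
\]

\emph{Step 2: differences of $G$ are learned.}
Fix $x'\in A$. For $x\in A$, put
\[
D(x)=G(x)-G(x'),\qquad e_n(x)=D(x)-E_n[D(x)],
\]
and define the finite constant $C_x=\sum_w|p(w)|\big(s_0(x,w)+s_0(x',w)\big)$. Let $n\ge n_0$ and $t>0$. By \eqref{eq:cov}, for every $u$,
\[
|\Cov_n(D(x),F(u))|\le s_0(u)\,|\st_n(x,u)-\st_n(x',u)|.
\]
Apply this, Lemma~\ref{lem:key} and \eqref{eq:bqo} at the points $u=(x,w)$ and $u=(x',w)$ to obtain
\begin{equation}\label{eq:var}
\begin{aligned}
\Var_n(D(x))&=\sum_wp(w)\Cov_n\big(D(x),\,F(x,w)-F(x',w)\big)\\
&\le C_x\left[\frac{V_n(u_{n+1})+\eta_n}{\varphi(t)}+\frac{2a_n^*-a_n(x)-a_n(x')}{t}\right].
\end{aligned}
\end{equation}
Since $E[a_n(\cdot)]=a_0(\cdot)$, taking expectations gives
\[
E[e_n(x)^2]\le C_x\left[\frac{m_{n+1}-m_n+\eta_n}{\varphi(t)}+\frac{2m-a_0(x)-a_0(x')}{t}\right].
\]
Let $n\to\infty$ and then $t\to\infty$. It follows that $E[e_n(x)^2]\to0$ for each $x\in A$.

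\emph{Step 3: differences suffice.}
We have
\[
G(x)=a_n(x)+\big(G(x')-a_n(x')\big)+e_n(x).
\]
The middle term has mean zero and does not depend on $x$. Hence, for every nonempty finite $Q\subset A$,
\begin{equation}\label{eq:finite}
E\Big[\max_QG\Big]\le m_n+E\Big[\max_Qe_n\Big].
\end{equation}
The last term is at most $\sum_{x\in Q}E|e_n(x)|$, which tends to zero by Step~2. Thus $E[\max_QG]\le m$. Let $Q$ increase to a countable dense subset of $A$. Continuity of $G$ and monotone convergence give $M\le m$.
\end{proof}

Taking $A$ finite gives Theorem~2 of \citet{TF}, and taking $A$ to be a box gives their Theorem~1. Continuity of the sample paths is assumed at the start of their \S5. It also follows from their $C^1$ hypothesis (Appendix~\ref{app:paths}).

Their appendix restates the two theorems as saying that BQO and the optimal $N$-step policy have the same limiting value. This follows as well, because the bound $m_N\le M$ in Step~1 holds for every policy.

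\section{Extensions}\label{sec:ext}

We record three further results and prove them in Appendix~\ref{app:ext}. The first treats problem \eqref{eq:int}. Its hypotheses hold, for example, for a continuous stationary prior, a bounded noise variance, and any probability density $p$ on $W=\mathbb{R}^{\ell}$.

\begin{proposition}\label{prop:int}
Keep the assumptions of \S\ref{sec:model}, except that $W$ is a Borel subset of $\mathbb{R}^{\ell}$ and $G$ is given by \eqref{eq:int} with $p$ measurable. Put $h(w)=(E[\max_{x\in A}F(x,w)^2])^{1/2}$, and suppose that
\[
\int_W\Big(h(w)+\sqrt{\lambda(x,w)}\Big)|p(w)|\,dw<\infty\qquad\text{for each }x\in A.
\]
Then the conclusion of Theorem~\ref{thm:main} holds.
\end{proposition}

The second recovers the almost sure form of consistency used by \citet{BBG} and \citet{BCB}. It is the only place where we use a martingale convergence theorem.

\begin{proposition}\label{prop:as}
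In the setting of Theorem~\ref{thm:main} or Proposition~\ref{prop:int}, let $x_N^*$ be any maximizer of $a_N$. Then $G(x_N^*)\to\max_AG$ almost surely.
\end{proposition}

The third uses the fact that \eqref{eq:var} holds at finite times. Its hypotheses follow from those of Theorem~1 of \citet{TF}. When $|W|=1$, it bounds the Bayesian simple regret of the ordinary knowledge-gradient policy.

\begin{proposition}\label{prop:rate}
In the setting of Theorem~\ref{thm:main}, suppose that $A$ is a box, $\mu_0=0$, $\Sigma_0$ is $C^1$ in its arguments from $A$, $\lambda$ is bounded, and $\eta_n=0$. Then, as $N\to\infty$,
\[
E\Big[\max_AG\Big]-E\Big[\max_Aa_N\Big]=O\left(\frac{\sqrt{\log\log N}}{(\log N)^{1/4}}\right).
\]
\end{proposition}

\section{Conclusions}\label{sec:conc}

Consistency of BQO follows from one inequality for the value of information, together with the fact that the increments of a convergent sequence tend to zero. The argument does not need to know where the samples accumulate or whether the posterior converges. Like the original theorem, it assumes that the hyperparameters are known. The rate in Proposition~\ref{prop:rate} is slow, and we do not claim that it is sharp.

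\appendix
\section*{Appendix}

\section{Continuity of Sample Paths}\label{app:paths}

Kolmogorov's criterion \citep[Theorem~I.2.1]{RY} states the following. Suppose that a real process $X$ on a box in $\mathbb{R}^d$ satisfies $E|X(x)-X(z)|^q\le c|x-z|^{d+\beta}$, with $q\ge1$ and $c,\beta>0$. Then $X$ has a version for which
\[
\sup_{x\ne z}\frac{|X(x)-X(z)|}{|x-z|^{\alpha}}
\]
has a finite $q$th moment whenever $0<\alpha<\beta/q$.

Let $A$ be a box, $\mu_0=0$, and $\Sigma_0$ be $C^1$. For fixed $w$ the kernel is Lipschitz on $A\times A$, so $E[(F(x,w)-F(z,w))^2]\le c|x-z|$. The increments are centered Gaussian, so the criterion applies with $q=8d$, $\beta=3d$ and $\alpha=1/4$. Since $W$ is finite, $F$ has a continuous version, and for this version
\begin{equation}\label{eq:holder}
|G(x)-G(z)|\le L\,|x-z|^{1/4}\quad\text{for all }x,z\in A,
\end{equation}
where $L$ is a random variable with $E[L]<\infty$.

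\section{Proofs of Results in Section~\ref{sec:ext}}\label{app:ext}

We keep the notation from the proof of Theorem~\ref{thm:main}, and write $\|\cdot\|$ for the supremum norm on $A$.

\begin{proof}[Proof of Proposition~\ref{prop:int}]
The derivation of \eqref{eq:update} did not use finiteness of $W$. We have $|\mu_0(x,w)|\le h(w)$ and, by the Cauchy--Schwarz inequality, $|k_n((x,w),u)|\le h(w)$. Hence $|\mu_n(x,w)|\le h(w)(1+\sum_{i\le n}|Z_i|)$. Also, $\int\|F(\cdot,w)\|\,|p(w)|\,dw$ has mean at most $\int h|p|<\infty$. By dominated convergence, $G$, $a_n$ and $\st_n(\cdot,u)$, now defined by integrals, are almost surely continuous.

Minkowski's inequality gives $G(x)\in L^2$. Since $E|YF(x,w)|\le(E[Y^2])^{1/2}h(w)$ for every $Y\in L^2$, Fubini's theorem allows $E_n$ and $\Cov_n$ to pass through the integral over $w$. This gives $a_n(x)=E_n[G(x)]$, \eqref{eq:cov}, and the first line of \eqref{eq:var}. Finally, $C_x<\infty$ because $s_0(x,w)\le h(w)+\sqrt{\lambda(x,w)}$. The proof of Theorem~\ref{thm:main} now applies with integrals over $w$ in place of sums.
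\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:as}]
The supremum norm of a continuous Gaussian process on a compact set has finite moments \citep{Fernique}. Thus $E\|G\|<\infty$ for finite $W$. For integrals this was shown in the previous proof. So $D$ is an integrable random element of the separable Banach space $C(A)$.

The conditional expectations of such an element along a filtration converge almost surely in norm \citep[Theorem~3.3.2]{HNVW}. Hence $e_n$ converges uniformly, almost surely, to a continuous function. By Step~2 this function vanishes almost surely on a countable dense set, so $\|e_n\|\to0$. For every $x\in A$,
\[
G(x)-G(x_n^*)=a_n(x)-a_n^*+e_n(x)-e_n(x_n^*)\le2\|e_n\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
By \eqref{eq:holder}, $B=E\|G\|$ is finite. As in Step~1, $E\|a_n\|\le B$. The constant $C=\sup_xC_x$ is finite because $s_0$ is bounded. Put $\rho_n=\max_{x\in A}\Var_n(D(x))$, which is nonincreasing in $n$ by \eqref{eq:update}.

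Take the maximum over $x$ in \eqref{eq:var}, take expectations, and average over $n_0\le n<N$. The increments $m_{n+1}-m_n$ sum to at most $2B$, so
\[
E[\rho_N]\le C\left[\frac{2B}{(N-n_0)\,\varphi(t)}+\frac{4B}{t}\right].
\]
For $t=\sqrt{\log N}$ we have $\varphi(t)=(2\pi N)^{-1/2}$, and so $E[\rho_N]=O((\log N)^{-1/2})$.

The maximum of $r$ centered normal variables with variances at most $\rho$ has mean at most $\sqrt{2\rho\log r}$ \citep[\S2.5]{BLM}. Given $H_N$, this applies to the variables $e_N(x)$ with $\rho=\rho_N$. Choose $Q\subset A$ with $O((\log N)^d)$ points, such that every point of $A$ is within $1/\log N$ of $Q$. Then \eqref{eq:holder}, \eqref{eq:finite} and Jensen's inequality give
\[
M-m_N\le\frac{E[L]}{(\log N)^{1/4}}+\sqrt{2E[\rho_N]\log|Q|}
=O\left(\frac{\sqrt{\log\log N}}{(\log N)^{1/4}}\right).\qedhere
\]
\end{proof}

\end{document}
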